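# Horizon-Free Width Allocation for Slimmable Over-the-Air Federated Learning with I.I.D. Device States

Claude

*Autonomous unpublished manuscript*

**Abstract**—Slimmable neural networks (SNNs) let each device in over-the-air federated learning (FL) choose a model width in every round. The Air-FedSNN framework maximizes the total width under a long-term energy budget and learns the unknown energy costs with a multi-armed bandit, without a regret guarantee. We determine how much this lack of prior knowledge must cost. We assume that energy is bounded, i.i.d. over rounds and nondecreasing in the width, with a convex Lipschitz mean, and that the budget separates the narrowest and the full model by a known margin. Regret is measured against the best causal policy that knows the energy distribution. With $M$ widths and $T$ rounds, a queue-based rule with no exploration step meets the budget almost surely and has regret $O(\min\{M,\sqrt T\})$. If the mean energy also has bounded curvature, the same rule has regret $O(\log\min\{M,T\})$. Both orders are optimal, the second already for quadratic energy. For a fixed architecture, the regret therefore stays bounded as $T$ grows, with no non-degeneracy condition. Without convexity, three widths can force regret $\Omega(\sqrt T)$.

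**Index Terms**—Federated learning, slimmable neural network, Lyapunov optimization, bandits with knapsacks, minimax regret.

## I. INTRODUCTION

Federated learning (FL) at the wireless edge runs on devices whose processors, channels and batteries differ widely. Slimmable neural networks (SNNs) [2] accommodate these differences through nested sub-models, and over-the-air computation (AirComp) aggregates the resulting updates simultaneously. Zhang *et al.* [1] combine the two in Air-FedSNN. They use width as a surrogate for learning performance and maximize the total width under per-device energy budgets. This allocation has two difficulties: (i) *the budget couples all rounds*, and (ii) *the energy of a width is observed only after that width is used*.

The method of [1] treats the first with a Lyapunov queue and the second with a discounted upper confidence bound (UCB) over the $M$ widths. It comes with no bound on regret or budget violation. The general theory of bandits with knapsacks (BwK) gives regret $\tilde O(\sqrt{MT})$ over $T$ rounds [6], or $O(\log T)$ with constants that depend on gaps of the instance [7]–[9]. All of these bounds grow with the horizon.

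Width allocation has more structure than a general bandit. The reward of each width is known, and the mean energy is convex in the width. Hence the useful widths are those next to the point where the mean energy meets the budget, and using them reveals whether they are the right ones. Turning this observation into a sharp bound raises two challenges:

- *Degenerate budgets:* One width may consume almost exactly the budget. Correcting each random fluctuation then uses both of its neighbors, which wastes energy by convexity.
- *An implicit benchmark:* The best informed policy solves a dynamic program and itself loses width to randomness. A lower bound must separate this loss from the cost of learning.

Under the assumptions of Section III, our contributions are as follows:

1) An exact decomposition splits the loss of any feasible policy into unspent energy, opposing corrections and inefficient widths.
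2) A rule with no exploration bonus meets the budget almost surely and has regret $O(\min\{M,\sqrt T\})$. Under bounded curvature, its regret is $O(\log\min\{M,T\})$.
3) Matching lower bounds hold for all policies. The logarithmic one uses only the computation energy model of [1].
4) If convexity is dropped, regret $\Omega(\sqrt T)$ is unavoidable with three widths.

Section II discusses earlier work and Section III states the model. Section IV gives the allocation rule, Section V the lower bounds, and Section VI the conclusion.

## II. RELATED WORKS

We review work on resource-adaptive FL and on online allocation under a budget.

1) *Resource-adaptive FL:* Nested sub-models are trained jointly in HeteroFL [3], and convergence under general masks is analyzed in [4]. Lyapunov-based device scheduling for AirComp under energy constraints is developed in [5]. Air-FedSNN [1] makes the width the scheduling variable and learns its cost online.

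2) *Online allocation under a budget:* Worst-case rates for BwK are established in [6] and instance-dependent logarithmic rates in [7]–[9]. A recent re-optimization method for contextual BwK assumes a unique dual solution [10]. Bounded regret without non-degeneracy is known for finite-type problems when the distribution is given [11], [12], or when every arrival is observed regardless of the action [13]. Structure can also give bounded regret in bandits without budgets [14]. For adversarial costs, sublinear regret against the best fixed feasible decision is impossible in general [15], and weaker benchmarks are used [16].

3) *Key Differences from Existing Works:* Several of our ingredients are borrowed. The first half of our rule is stochastic approximation in the form studied by Lai and Robbins [17], with rounding handled as in the dose-finding method of Cheung and Elkind [18]. The second half follows the budget-ratio idea of Arlotto and Gurvich [11]. Logarithmic lower bounds from the van Trees inequality [19] are familiar in dynamic pricing [20].

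To our knowledge, what is new is a horizon-free bound that holds with unknown costs, bandit feedback and degenerate budgets at once, together with its optimal dependence on $M$. The main new tools are Lemma 1 and an averaging argument in Appendix B that cancels the dynamic program without solving it.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

This section recalls the allocation problem of [1] and defines the regret.

### A. Preliminary

1) *Energy Model:* The available widths are $\mathcal M=\{\Delta,2\Delta,\dots,1\}$, where $\Delta=1/M$. Width $\beta=m\Delta$ activates blocks $1,\dots,m$, and block $j$ has $\gamma_j$ parameters. By [1, eqs. (27)–(29)], its energy in round $t$ has the form

$$E_t(\beta)=\alpha_t\sum_{j\le m}\gamma_j+e^{2\beta}\sum_{j\le m}\gamma_j\chi_{j,t}.\tag{1}$$

Here $\alpha_t$ is proportional to the squared CPU frequency, and $\chi_{j,t}$ to the inverse channel gain on block $j$.

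2) *Width Allocation:* Problem $\mathcal P0$ of [1] separates over devices, so we state all results for one device:

$$\mathcal P0:\quad\max\ \sum_{t=1}^T\beta_t\qquad\text{s.t.}\quad\sum_{t=1}^TE_t(\beta_t)\le T\bar E,\quad\beta_t\in\mathcal M.\tag{2}$$

A *policy* knows $T$ and $\bar E$. It chooses $\beta_t$, possibly at random, from its earlier widths and the energies they consumed. It is *feasible* if the constraint in (2) holds almost surely. Let $\mathrm{OPT}$ be the largest expected total width of a feasible policy that also knows the energy distribution. The regret is

$$\mathrm{Reg}=\mathrm{OPT}-\mathbb E\sum_{t=1}^T\beta_t.\tag{3}$$

### B. Assumptions

Let $\mu(\beta)=\mathbb E[E_t(\beta)]$ and $s(\beta)=[\mu(\beta+\Delta)-\mu(\beta)]/\Delta$. We use the following properties in place of the specific form (1).

**Assumption 1.** (I.I.D. Nested Energy): The random functions $E_t:\mathcal M\to[0,1]$ are nondecreasing and i.i.d. over rounds.

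**Assumption 2.** (Binding Budget): For a known $\delta>0$, $E_t(\Delta)\le\bar E-\delta$ almost surely, and $\mu(1)\ge\bar E+\delta$.

**Assumption 3.** (Convex Mean Energy): The slopes $s(\beta)$ are nondecreasing and at most $L$.

**Assumption 4.** (Curvature Bound): Consecutive slopes differ by at most $\Lambda\Delta$.

Assumption 4 is imposed only where stated. Throughout, $C$ denotes constants that depend only on $\delta$ and $L$, and

$$N=\min\{M,\sqrt T\}.$$

**Remark 1.** Suppose that the states in (1) are bounded and i.i.d. over rounds, that the $\chi_{j,t}$ have a common mean, and that the parameter count is a quadratic in $\beta$ with nonnegative coefficients. Normalize the peak energy to one. Then $\mu$ is a nonnegative combination of $\beta^i$ and $\beta^ie^{2\beta}$ for $i=0,1,2$, so Assumptions 1, 3 and 4 hold with $L=4$ and $\Lambda=14$. Boundedness requires caps on the CPU frequency and on channel inversion. Without such caps, no policy can satisfy (2) almost surely.

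## IV. WIDTH ALLOCATION WITHOUT EXPLORATION

We first describe the rule, then decompose the loss of an arbitrary policy, and finally bound the regret.

### A. Allocation Rule

Set $c=4/\delta$, $H=\lfloor T/2\rfloor+1$ and $n_t=\min\{t,2H-t\}$. The device keeps a signed energy queue

$$U_1=2,\qquad U_{t+1}=U_t+E_t(\beta_t)-\bar E.\tag{4}$$

It also keeps an average width $A_t=\frac1t\sum_{s<t}\beta_s$ for $t\le H$, which is frozen at $A_t=A_H$ afterwards. With $\Pi$ denoting rounding to a nearest element of $\mathcal M$, it selects

$$x_t=A_t-\frac{cU_t}{n_t},\qquad\beta_t=\Pi(x_t).\tag{5}$$

Equivalently, $\beta_t$ minimizes $U_t\beta+\frac{V_t}{2}(\beta-A_t)^2$ with $V_t=n_t/c$. This is a drift-plus-penalty step whose control parameter rises until the middle of training and then falls.

**Algorithm 1:** Width allocation without exploration.

```
1 Initialization: U_1 = 2.
2 for t = 1, ..., T do
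3     Select the width by (5), train and transmit;
4     Observe the consumed energy and update the queue by (4);
5     If t < H, update the average width;
6 end
```

### B. Regret Decomposition

Let $g(\beta)=c(\mu(\beta)-\bar E)$, and let $\beta^*$ be the zero of its piecewise linear interpolation. Assumption 2 gives $g(\Delta)\le-4$ and $g(1)\ge4$. Comparison with the chord from $\Delta$ to $\beta^*$ then gives

$$g(\beta)\ge4(\beta-\beta^*)\ \text{ for }\beta\ge\beta^*,\qquad g(\beta)\le4(\beta-\beta^*)\ \text{ for }\beta\le\beta^*.\tag{6}$$

Let $a$ be the largest width with $g<-\Delta/4$, let $b$ be the smallest width with $g>\Delta/4$, and put $p=a+\Delta$. By (6), any width strictly between $a$ and $b$ lies within $\Delta/16$ of $\beta^*$. There are therefore two cases:

- *Generic case:* $b=p$.
- *Critical case:* $b=p+\Delta$ and $|g(p)|\le\Delta/4$.

Define $\lambda_-=1/s(a)$, $\lambda_+=1/s(b-\Delta)$ and $\kappa=\lambda_--\lambda_+$. In the generic case, $\kappa=0$. Since $\mu(p)-\mu(\Delta)\ge\delta/2$, convexity gives $0<\lambda_+\le\lambda_-\le2/\delta$. Put

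$$\psi(z)=\min\{\lambda_+z,\lambda_-z\},\qquad\ell(\beta)=\psi(\mu(\beta)-\mu(p))-(\beta-p).$$

The function $\ell$ vanishes on $[a,b]$. For $r=\operatorname{dist}(\beta,[a,b])$, summing slope differences gives

$$0\le\ell(\beta)\le C\min\{r,\Lambda r^2\},\qquad\kappa\le C\min\{1,\Lambda\Delta\},\tag{7}$$

where the terms with $\Lambda$ require Assumption 4.

For a given policy, define

$$Z=T\bar E-\sum_tE_t(p),\qquad R=T\bar E-\sum_tE_t(\beta_t),\qquad Y_\pm=\sum_{t:\,\pm(\beta_t-p)>0}|E_t(\beta_t)-E_t(p)|.$$

Thus $R$ is the unspent energy, and $Y_+$ and $Y_-$ are the upward and downward corrections relative to width $p$. The quantity $\mathcal B=Tp+\mathbb E\psi(Z)$ does not depend on the policy.

**Lemma 1.** Under Assumptions 1–3, every feasible policy satisfies

$$\mathcal B-\mathbb E\sum_t\beta_t=\underbrace{\mathbb E[\psi(Z)-\psi(Z-R)]}_{\text{unspent energy}}+\underbrace{\kappa\,\mathbb E\min\{Y_+,Y_-\}}_{\text{opposing corrections}}+\underbrace{\sum_t\mathbb E\ell(\beta_t)}_{\text{inefficient widths}}.\tag{8}$$

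All three terms are nonnegative, so $\mathrm{OPT}\le\mathcal B$.

*Proof.* Since $E_t$ is nondecreasing and independent of $\beta_t$,

$$\mathbb E\sum_t[\beta_t-p+\ell(\beta_t)]=\mathbb E[\lambda_+Y_+-\lambda_-Y_-].$$

Monotonicity also gives $Y_+-Y_-=Z-R$. Checking both signs of this difference shows that

$$\lambda_+Y_+-\lambda_-Y_-=\psi(Z-R)-\kappa\min\{Y_+,Y_-\}.\tag{9}$$

This proves (8). The first term is nonnegative because $R\ge0$ and $\psi$ is increasing. $\square$

### C. Regret Bound

**Theorem 1.** Under Assumptions 1–3, Algorithm 1 is feasible and

$$\mathrm{Reg}\le\mathcal B-\mathbb E\sum_t\beta_t\le CN.\tag{10}$$

If Assumption 4 also holds, the right side can be replaced by $C(1+\Lambda\ln(2N))$.

*Proof.* See Appendix A. $\square$

Three points help to interpret the theorem:

1) For fixed $M$, the regret is bounded uniformly in $T$, however close $\bar E$ is to the mean energy of an intermediate width. The rule does not use $L$ or $\Lambda$.
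2) In the setting of Remark 1, the regret is $O(\log M)$, so a fine width grid adds little learning cost.
3) The stationary benchmark of Lyapunov analysis cannot give this result. Suppose that $\mu(p)=\bar E$, $\kappa>0$ and $E_t(p)$ is not constant. Then $\mathcal B=Tp-\frac\kappa2\mathbb E|Z|$, so even $\mathrm{OPT}$ lies $\Omega(\sqrt T)$ below the stationary value $Tp$.

**Remark 2.** The rule of [1] can have linear regret under Assumptions 1–4. Fix $V>0$, a discount factor in $(0,1)$ and a positive exploration coefficient. Its index [1, eqs. (41)–(43)] is $V\beta-U\hat E(\beta)+(V-U)\,\mathrm{bonus}(\beta)$, where $U$ is its nonnegative queue and $\hat E$ its energy estimate. The bonus is bounded for the width just used and grows geometrically for unused widths. Hence there is a $j$, independent of $T$, such that no width is used more than $j$ times in a row while $U\le V/2$.

Now take $E_t(\beta)=\beta^2$ and $\bar E=1-\eta$, with $\delta=\eta=\min\{V,\Delta\}/(2j+2)$. A run at full width raises $U$ by at most $j\eta$, and any other width resets it to zero. The total width is thus at most $T-\Delta\lfloor T/(j+1)\rfloor$. Using width $1-\Delta$ in $\lceil\eta T/\Delta\rceil$ rounds and full width otherwise is feasible, so $\mathrm{Reg}\ge\Delta T/(2j+2)-2$.

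## V. LOWER BOUNDS FOR WIDTH ALLOCATION

We now show that Theorem 1 has the best possible dependence on $M$ and $T$. In this section, $\bar E=1/8$, $\delta=1/16$ and $L=1$, and $c_0>0$ and $C$ are absolute constants. Each bound applies to every policy that is feasible on all instances of the stated class.

**Theorem 2.** Consider instances $E_t(\beta)=\alpha_t\beta^2$ that satisfy Assumptions 1–4 with $\Lambda=1$. For $M\ge4$, every policy has $\mathrm{Reg}\ge c_0\ln N-C$ on some such instance.

*Proof.* See Appendix B. $\square$

These instances are the computation term of (1) with a quadratic parameter count. Each observation reveals the whole curve $E_t$, so richer feedback would not remove the logarithm. Without a curvature bound, the cost of learning is exponentially larger.

**Theorem 3.** For $M\ge2$, every policy has $\mathrm{Reg}\ge c_0N-C$ on some instance satisfying Assumptions 1–3.

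*Proof.* See Appendix C. $\square$

As $N\to\infty$, the minimax regret is therefore $\Theta(\min\{M,\sqrt T\})$ under Assumptions 1–3. It is $\Theta(\log\min\{M,T\})$ under Assumptions 1–4 with fixed $\Lambda\ge1$. The last result shows that monotonicity alone does not give a horizon-free bound.

**Theorem 4.** For $M=3$, every policy has $\mathrm{Reg}\ge c_0\sqrt T-C$ on some instance satisfying Assumptions 1 and 2.

*Proof.* See Appendix D. $\square$

## VI. CONCLUSION

We determined the minimax regret of width allocation for bounded, i.i.d., nondecreasing energy with a convex Lipschitz mean and a binding budget. It has order $\min\{M,\sqrt T\}$ in general and $\log\min\{M,T\}$ under bounded curvature. One rule attains both orders and meets the budget almost surely.

These results concern the width surrogate of [1], not test accuracy, and the dependence on $\delta$ and $L$ has not been optimized. Two extensions remain open: 1) drifting or temporally correlated device states; 2) a requirement that every block be trained in every round, which couples the devices.

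## APPENDIX A: PROOF OF THEOREM 1

Write $X\preceq\theta$ if the sub-Gaussian norm $\inf\{u>0:\mathbb Ee^{X^2/u^2}\le2\}$ is at most $C\theta$. Such bounds add, and they imply $\Pr(|X|\ge r)\le2e^{-r^2/(C\theta^2)}$. By the maximal Azuma–Hoeffding inequality, a martingale with increments bounded by $d_i$ has maximal oscillation $\preceq(\sum_id_i^2)^{1/2}$.

Let $\xi_t=E_t(\beta_t)-\mu(\beta_t)$. These are martingale differences with $|\xi_t|\le1$.

*Step 1: Feasibility.* Assumptions 1 and 2 force $\delta\le1/2$. We show by induction that $U_t\le2+(n_t-1)\delta$, which holds at $t=1$.

If $U_t\ge n_t\delta$, then $x_t<0$, so $\beta_t=\Delta$ and $U_{t+1}\le U_t-\delta$. Otherwise, $U_{t+1}\le n_t\delta+1$. In both cases,

$$U_{t+1}\le2+(n_t-2)\delta\le2+(n_{t+1}-1)\delta.$$

Since $n_{T+1}\le1$, we obtain $R=2-U_{T+1}\ge0$.

*Step 2: The first half.* Let $I=[a+\Delta/4,\,b-\Delta/4]$ in the generic case and $I=[p-\Delta/4,\,p+\Delta/4]$ in the critical case. Put $q=\max I$.

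If $x_t>q$, then $\beta_t\ge p$ and $\beta_t-g(\beta_t)\le q$. For $\beta_t=p$, this follows from the definitions of the two cases. For $\beta_t\ge p+\Delta$, it follows from (6) and $\beta^*\le p+\Delta/16$.

For $t<H$, rule (5) gives

$$(t+1)(x_{t+1}-q)=t(x_t-q)+\beta_t-g(\beta_t)-q-c\xi_t.$$

The sequence $t(x_t-q)$ starts within $3c$ of zero and has increments of size at most $1+c$. While it is positive, its increment is at most $-c\xi_t$. Sum over the current positive excursion, and argue symmetrically below $I$. This gives

$$\operatorname{dist}(x_t,I)\le\frac{c(3+W_t)}{t},\qquad W_t=\max_{u\le t}\Big|\sum_{s=u}^{t-1}\xi_s\Big|,\qquad t\le H.\tag{11}$$

Let $r_t=\operatorname{dist}(\beta_t,[b-\Delta,a+\Delta])$. This interval is $[a,b]$ in the generic case and $\{p\}$ in the critical case. If $r_t>0$, then $r_t\ge\Delta$ and $\operatorname{dist}(x_t,I)\ge r_t-3\Delta/4\ge r_t/4$. Hence

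$$r_t\preceq t^{-1/2},\qquad t\le H.\tag{12}$$

*Step 3: The midpoint.* Write $A=A_H$. For a sufficiently large $C_1=C_1(\delta,L)$, set

$$\rho=\frac{C_1}{H}\Big(1+W_H+\sum_{s<H}r_s\Big)\preceq H^{-1/2}.$$

By (11) and the definition of $A$,

$$\operatorname{dist}(x_H,I)\le\rho/2,\qquad b-\Delta-\rho\le A\le a+\Delta+\rho.\tag{13}$$

We claim that

$$A+g(b)\ge b+\Delta/4-\rho,\qquad A+g(a)\le a-\Delta/4+\rho.\tag{14}$$

In the critical case, this follows from (13), since (6) gives $g(b)\ge15\Delta/4$ and $g(a)\le-15\Delta/4$. In the generic case, use the identity

$$H(A+x_H)=\sum_{s<H}[2\beta_s-g(\beta_s)]-c\sum_{s<H}\xi_s-2c.$$

The function $2\beta-g(\beta)$ is bounded by $C$ and is $C$-Lipschitz. It is larger at $a$ than at $b$, because $g(b)-g(a)\ge4\Delta$. Therefore

$$2b-g(b)-\rho/2\le A+x_H\le2a-g(a)+\rho/2.$$

The first bound in (13) now gives (14).

*Step 4: The second half.* For $H\le t<T$, rule (5) gives

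$$x_{t+1}=x_t+\frac{D(x_t)-c\xi_t}{n_{t+1}},\qquad D(x)=x-A-g(\Pi(x)).\tag{15}$$

We have $D\le\rho$ on each of the following intervals:

- $J_1=(b-\Delta/4,\,b+\Delta/4)$, by (14).
- $J_2=(b+\Delta/2,\,4)$. If $\Pi(x)=1$, use $A\ge0$ and $g(1)\ge4$. Otherwise $\beta=\Pi(x)\ge b+\Delta$ and $x\le\beta+\Delta/2$, so (6) and (13) give $D(x)\le\rho+3\Delta/2-3(\beta-b)\le\rho$.
- $J_3=(p-\Delta/2,\,p-\Delta/4)$ in the critical case, by (13) and $|g(p)|\le\Delta/4$.

Symmetrically, $D\ge-\rho$ on $(a-\Delta/4,\,a+\Delta/4)$, on $(-3,\,a-\Delta/2)$ and, in the critical case, on $(p+\Delta/4,\,p+\Delta/2)$.

For $H\le t\le T$, define

$$\omega_t=\rho\Big(1+\sum_{s=H+1}^t\frac1{n_s}\Big)+\frac{4+c}{n_t}+c\max_{H\le u\le v\le t}\Big|\sum_{s=u}^{v-1}\frac{\xi_s}{n_{s+1}}\Big|.$$

The harmonic sum is at most $2\sqrt{H/n_t}$, and $\sum_{s=H+1}^tn_s^{-2}\le2/n_t$. Thus $\omega_t\preceq n_t^{-1/2}$.

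We use the following crossing property. *Suppose that $D\le\rho$ on $(y,y')\subset[-3,4]$. If $x_u\le y+\rho$ and $x_v\ge y'$ for some $H\le u\le v\le t$, then $y'-y\le\omega_t$.*

To prove it, take $v$ minimal. Let $u'\ge u$ be the first index such that $x_s>y$ for all $s\in[u',v]$. Either $u'=u$, or $x_{u'-1}\le y$ and (15) gives $x_{u'}\le y+(4+c)/n_t$. Every step from $u'$ to $v$ starts in $(y,y')$, so summing (15) proves the property. The same argument applies to downward crossings where $D\ge-\rho$.

Since $a+\Delta/4-\rho\le x_H\le b-\Delta/4+\rho$, there are three consequences.

First, suppose that $\beta_t>b$, so that $x_t\ge\beta_t-\Delta/2$. Crossing $J_1$ gives $\Delta\le2\omega_t$. Crossing the part of $J_2$ below $\beta_t-\Delta/2$ gives $\beta_t-b-\Delta\le\omega_t$. With the symmetric argument,

$$\operatorname{dist}(\beta_t,[a,b])\le3\omega_t.\tag{16}$$

Second, in the critical case, let $G_t$ be the event that $\beta_H,\dots,\beta_t$ include widths on both sides of $p$. On $G_t$, the sequence has crossed $J_3$ upwards or its mirror image downwards, so $\Delta\le4\omega_t$. By (16),

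$$\mathbf 1_{G_t}|\beta_t-p|\le7\omega_t.\tag{17}$$

Third, $x_t\ge4$ requires crossing $J_2$, and hence $\omega_t\ge2$. If instead $x_t<4$, then $-U_t\le n_t$. At most $n_t$ rounds remain, so $R\le2+2n_t$. Therefore $\Pr(R>2+2n)\le2e^{-n/C}$ for $2\le n\le H$. As $R\le T<2H$,

$$\mathbb ER\le C.\tag{18}$$

*Step 5: Summation.* Suppose that $X_t$ takes values in $\{0\}\cup[\Delta,1]$ and that $X_t\preceq n_t^{-1/2}$. For $j=1,2$, the Cauchy–Schwarz inequality gives

$$\mathbb EX_t^j\le\big(\mathbb EX_t^{2j}\,\Pr(X_t\ge\Delta)\big)^{1/2}\le Cn_t^{-j/2}e^{-n_t\Delta^2/C}.$$

Each value of $n_t$ occurs at most twice, so

$$\sum_t\mathbb EX_t\le CN,\qquad\sum_t\mathbb EX_t^2\le C\ln(2N).\tag{19}$$

We now bound the three terms of (8). The first is at most $\lambda_-\mathbb ER\le C$ by (18).

For the third, apply (19) to $X_t=\operatorname{dist}(\beta_t,[a,b])$, using (12) and (16). By (7), this term is at most $C\min\{N,\Lambda\ln(2N)\}$.

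The second term vanishes in the generic case. In the critical case, put $\iota_t=1$ for $t<H$ and $\iota_t=\mathbf 1_{G_t}$ for $t\ge H$. On at least one side of $p$, every round has $\iota_t=1$: take the side that is visited second, or never, from round $H$ onwards. Both $\iota_t$ and $\beta_t$ are determined before round $t$. Hence

$$\mathbb E\min\{Y_+,Y_-\}\le\sum_t\mathbb E\big[\iota_t|\mu(\beta_t)-\mu(p)|\big]\le L\sum_t\mathbb E\big[\iota_t|\beta_t-p|\big]\le CN$$

by (12), (17) and (19). By (7) and $\Delta N\le1$, the second term is at most $C\min\{N,\Lambda\}$. Adding the three bounds proves the theorem. $\square$

## APPENDIX B: PROOF OF THEOREM 2

Regret is nonnegative, so we may assume that $N$ is large.

*Step 1: Instances.* Let the $\ln\zeta_t$ be i.i.d. with a squared-cosine density $f$ on an interval of length $1/2$, positioned so that $\mathbb E\zeta_t=1$. Then $\zeta_t\le2$, and $f$ is continuously differentiable with finite Fisher information $I_f$. For $\vartheta\in[0,3/4]$, define

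$$E_t(\beta)=\tfrac12\zeta_te^{-\vartheta}\beta^2=\bar E\zeta_t(\beta/\beta_\vartheta)^2,\qquad\beta_\vartheta=\tfrac12e^{\vartheta/2}.$$

These instances satisfy Assumptions 1–4. Draw $\vartheta$ from a squared-cosine density $\pi$ on $[1/4,1/2]$, with Fisher information $I_\pi$. The feedback in round $t$ is a function of $\beta_t$ and $o_t=\ln\zeta_t-\vartheta$.

Let $m=\lfloor N^{2/3}\rfloor$ and $n=T-m$. Let $v(y)$ be $\mathrm{OPT}$ for instance $y$ with horizon $n$, which is nondecreasing in $y$. Put $\varphi(y)=n\beta_y-v(y)$ on $[0,3/4]$, and $\varphi=0$ elsewhere. Then

$$0\le\varphi\le CT/N.\tag{20}$$

The lower bound follows from $\mathbb E\sum_t\beta_t^2\le n\beta_y^2$ and the Cauchy–Schwarz inequality. For the upper bound, (10) gives $v(y)\ge np-\lambda_-\mathbb E|Z|-C\sqrt n$. Since $a<\beta_y<b$, we have $|p-\beta_y|\le2\Delta$ and $\mathbb E|Z|\le2n\Delta+\sqrt n$, which proves (20).

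*Step 2: The first $m$ rounds.* Suppose that a policy spends $S\in[0,m]$ in these rounds. Its remaining budget is $n\bar E(1+z)$, where $z=(m-S/\bar E)/n$. By scaling, its remaining problem is instance $\vartheta+u$ with horizon $n$, where $u=\ln(1+z)$ and $|u|\le Cm/T\le1/4$.

We have $\beta_{\vartheta+u}\le\beta_\vartheta(1+z/2)$ and $\mathbb E_\vartheta S=\bar E\sum_{t\le m}\mathbb E_\vartheta(\beta_t/\beta_\vartheta)^2$. Completing the square gives

$$\mathbb E_\vartheta\sum_{t\le T}\beta_t\le T\beta_\vartheta-\sum_{t\le m}\frac{\mathbb E_\vartheta(\beta_t-\beta_\vartheta)^2}{2\beta_\vartheta}-\mathbb E_\vartheta\varphi(\vartheta+u).\tag{21}$$

An informed policy can use the largest width not exceeding $\beta_\vartheta$ for $m$ rounds and then act optimally. It spends at most $\bar E\sum_{t\le m}\zeta_t$ in those rounds. Put $z'=(m-\sum_{t\le m}\zeta_t)/n$ and $u'=\ln(1+z')$. Since $\mathbb Ez'=0$, $n(z')^2\le C$ and $m\Delta\le1$,

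$$\mathrm{OPT}\ge T\beta_\vartheta-C-\mathbb E_\vartheta\varphi(\vartheta+u').\tag{22}$$

*Step 3: Averaging cancels $\varphi$.* For any continuously differentiable $w$ with compact support and any fixed $u$, a change of variable gives

$$\Big|\int w(\vartheta)[\varphi(\vartheta+u)-\varphi(\vartheta)]\,d\vartheta\Big|\le\|\varphi\|_\infty|u|\int|w'|.\tag{23}$$

Fix the policy's random seed. Then $u$ is a function of $o=(o_1,\dots,o_m)$ alone. Apply (23) to the joint density $w_o(\vartheta)=\pi(\vartheta)\prod_{t\le m}f(o_t+\vartheta)$ and integrate over $o$.

The score $w_o'/w_o$ is a sum of independent centered terms and has second moment $I_\pi+mI_f$. Hence $\iint|w_o'|\le C\sqrt m$. With expectations now including the prior, (20) yields

$$|\mathbb E\varphi(\vartheta+u)-\mathbb E\varphi(\vartheta)|\le C\,\frac TN\cdot\frac mT\cdot\sqrt m\le C.$$

The shift $u'$ is independent of $\vartheta$, so (23) with $w=\pi$ gives the same bound for $u'$. Subtracting (21) from (22) and averaging, we obtain

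$$\mathbb E\,\mathrm{Reg}\ge\frac12\sum_{t\le m}\mathbb E(\beta_t-\beta_\vartheta)^2-C.$$

*Step 4: Estimation.* Let $\hat\vartheta_t$ be $2\ln(2\beta_t)$ clipped to $[1/4,1/2]$, so that $|\beta_t-\beta_\vartheta|\ge|\hat\vartheta_t-\vartheta|/4$. This estimator uses only $o_1,\dots,o_{t-1}$. By integration by parts, the product of $\hat\vartheta_t-\vartheta$ with the corresponding score has mean one. The Cauchy–Schwarz inequality then gives the van Trees bound [19]

$$\mathbb E(\hat\vartheta_t-\vartheta)^2\ge\frac1{I_\pi+(t-1)I_f}.$$

Summing over $t\le m$ shows that the average regret is at least $c_0\ln N-C$. $\square$

## APPENDIX C: PROOF OF THEOREM 3

Again assume that $N$ is large. For a multiple $w\in[1/4,2/5]$ of $\Delta$, define

$$\mu_w(\beta)=\frac18\max\Big\{\frac{\beta-\Delta}{w},\ \frac{2(\beta-\Delta)}{w}-1\Big\},\qquad E_t(\beta)=\mathbf 1\{\upsilon_t<\mu_w(\beta)\},$$

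where the $\upsilon_t$ are independent and uniform on $[0,1]$. Assumptions 1–3 hold, and $\mu_w\le7/8$. This is a critical instance with $p=\Delta+w$, $\kappa=4w\ge1$ and all slopes at least $1/4$.

*Step 1: The benchmark is attainable.* An informed policy can restrict itself to the widths $\Delta,\Delta+w,\Delta+2w$, relabel them $1/3,2/3,1$, and run Algorithm 1. This affine relabeling changes both sides of (8) by the constant factor $3w$. Theorem 1 with three widths therefore gives $\mathrm{OPT}\ge\mathcal B-C$.

*Step 2: Early errors are costly.* By (9), the first two terms of (8) sum to $\mathbb E[\psi(Z)-\lambda_+Y_++\lambda_-Y_-]$. The integrand equals $\lambda_+R+\kappa Y_-$ if $Z>0$, and $\lambda_-R+\kappa Y_+$ otherwise. Hence

$$\mathrm{Reg}+C\ge\mathbb E[Y_-\mathbf 1\{Z>0\}+Y_+\mathbf 1\{Z\le0\}].\tag{24}$$

For $t\le T/2$, let $Z_{<t}$ and $Z_{>t}$ be the sums of $\bar E-E_s(p)$ over $s<t$ and $s>t$. Chebyshev's inequality gives $\Pr(|Z_{<t}|>\sqrt T)\le1/8$.

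By the central limit theorem, each of the events $Z_{>t}\ge3\sqrt T$ and $Z_{>t}\le-3\sqrt T$ has probability at least an absolute constant $c_1>0$. These events are independent of the first $t$ rounds, and they fix the sign of $Z$ when $|Z_{<t}|\le\sqrt T$. For any $r>0$ and $t_0\le T/2$, (24) therefore gives

$$\mathrm{Reg}+C\ge\frac{c_1r}{8}\sum_{t\le t_0}\Big[\Pr\big(|\beta_t-p|\ge r/2\big)-\frac18\Big].\tag{25}$$

*Step 3: Two instances.* Take $r=\Delta\lceil M/\sqrt T\rceil\in[1/N,2/N]$ and two admissible values $w$ and $w'=w+r$. For every width, $|\mu_w-\mu_{w'}|\le8r\mu_{w'}$. One observation thus contributes Kullback–Leibler divergence at most

$$\frac{(\mu_w-\mu_{w'})^2}{\mu_{w'}(1-\mu_{w'})}\le448r^2,$$

and the narrowest width contributes zero.

Let $t_0=\lfloor N^2/4000\rfloor$. By the chain rule and Pinsker's inequality, the two laws of the first $t_0$ rounds are within $1/2$ in total variation. Every width is at distance at least $r/2$ from one of the two values of $p$. For each $t\le t_0$, the two probabilities in (25) therefore sum to at least $1/2$. One of the instances has $\mathrm{Reg}+C\ge c_1rt_0/64\ge c_0N$. $\square$

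## APPENDIX D: PROOF OF THEOREM 4

Let $\epsilon=1/(16\sqrt T)$. Use Bernoulli energies coupled as in Appendix C, with means $(0,\frac14\pm\epsilon,\frac12)$. Let $T_2$ and $T_3$ count the uses of the second and third widths. Put $\theta_+=4/3$ and $\theta_-=1/(3/4-3\epsilon)$, both at least one. Expressing the expected energy through $T_2$ and $T_3$ gives

$$\mathbb E_-\sum_t\beta_t=\frac T3+\theta_-\big(T\bar E-\mathbb E_-R-2\epsilon\,\mathbb E_-T_3\big),$$

$$\mathbb E_+\sum_t\beta_t=\frac T3+\theta_+\big(T\bar E-\mathbb E_+R-\epsilon\,\mathbb E_+T_2\big).$$

An informed policy can run Algorithm 1 on the first two widths in instance $-$, and on the first and third in instance $+$. By (18), $\mathrm{OPT}_\pm\ge T/3+\theta_\pm T\bar E-C$. Hence

$$\mathrm{Reg}_-+C\ge\mathbb E_-R+2\epsilon\,\mathbb E_-T_3,\qquad\mathrm{Reg}_++C\ge\epsilon\,\mathbb E_+T_2.$$

Suppose that $\mathrm{Reg}_-+C\le\epsilon T/16$. Then $\mathbb E_-R\le T/64$ and $\mathbb E_-T_3\le T/32$. Since $T/8-\mathbb E_-R\le\mathbb E_-T_2/4+\mathbb E_-T_3/2$, it follows that $\mathbb E_-T_2\ge3T/8$.

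The divergence between the two observed histories is at most $T(2\epsilon)^2/(3/16)=1/12$, so their total variation distance is at most $1/4$. Thus $\mathbb E_+T_2\ge T/8$. In either case, one instance has regret at least $\epsilon T/16-C=\sqrt T/256-C$. $\square$
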